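\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\title{A Short Convergence Proof for Zeroth-Order Stackelberg Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masiha, Elahi, Kiyavash and Thiran proved that their method \textsc{ZO-Stackelberg} finds generalized Goldstein stationary points of the leader's objective in a combinatorial congestion game, even though equilibria are computed only approximately. Their proof imports two dimension-dependent estimates, which are usually derived from volumes of spherical caps and from concentration of measure. We give a short proof that imports neither. Both estimates follow from Cauchy--Schwarz and the fact that a coordinate of a random unit vector in $\R^k$ has second moment $1/k$. For the variance, we apply this fact along a random half-circle joining the two query points. One algebraic identity then handles the projected step. The theorem is obtained in mean square and with explicit constants. A few more lines reduce the sufficient number of inner iterations, after burn-in, by a factor of order $k$.
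\end{abstract}

\section{Introduction}

A network operator who sets tolls or capacities has to anticipate how selfish users will reroute. When the users choose discrete objects such as paths, the equilibrium has kinks as a function of the operator's decision. \citet{MEKT} proposed to optimize this decision from function values alone, computing each value with a Frank--Wolfe (FW) equilibrium solver. This paper simplifies the proof of their main result, Theorem~5.5.

\paragraph{Problem formulation.}
The leader picks $\theta$ in a closed convex set $\Theta\subseteq\R^k$, and the followers answer with an equilibrium load $y^\star(\theta)$. The leader's loss is the hyper-objective $\Phi(\theta)=F(\theta,y^\star(\theta))$, which is $L_\Phi$-Lipschitz. The method compares approximate values of $\Phi$ at $\theta\pm\rho u$ for random unit vectors $u$, and then takes a projected step.

\paragraph{Main challenge: two factors of $\sqrt k$.}
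With exact values, the two-point estimator is unbiased for the gradient of the ball average $\Phi_\rho$ of $\Phi$. The triangle inequality bounds the estimator by $kL_\Phi$, and the Lipschitz constant of $\nabla\Phi_\rho$ by $kL_\Phi/\rho$. The theorem needs $\sqrt k$ in both places, once for its sampling error and once for its range of stepsizes.

\paragraph{Prior work: cap volumes and concentration.}
\citet{MEKT} quote both improvements as standard. The usual proof of smoothness estimates the volume of the symmetric difference of two balls \citep{YNS,LZJ}. The variance bound was derived from concentration on the sphere by \citet{Shamir}. The shortest derivation we know is that of \citet{ACPT}, which invokes the spherical Poincar\'e inequality instead. Appendix~\ref{app:related} discusses further work.

\paragraph{Our approach: one second moment, used twice.}
If $u$ is uniform on the unit sphere of $\R^k$, then by symmetry
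\begin{equation}\label{eq:iso}
\E\ip{a}{u}^2=\|a\|^2/k\qquad\text{for all }a\in\R^k .
\end{equation}
Inserted in the formula for the mean of the estimator, \eqref{eq:iso} gives the smoothness bound in one line. For the variance, we use that the estimator compares only \emph{antipodal} points. Their difference is the integral of a derivative along a random half-circle. At each point of this curve the direction of travel is uniform in the tangent space, so \eqref{eq:iso} applies in dimension $k-1$. This adapts the Gaussian rotation argument of Maurey and Pisier \citep{Pisier}. We keep the standard plan of descending on $\Phi_\rho$, and simplify each of its three substantial parts.

\begin{center}\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.48\textwidth}p{0.29\textwidth}@{}}
\toprule
Part & Existing route & This paper\\
\midrule
Smoothness & Cap volumes and the ratio of the volumes of unit balls in consecutive dimensions & \eqref{eq:iso} in $\R^k$\\[3pt]
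Variance & Concentration, or the Poincar\'e inequality, on the sphere & \eqref{eq:iso} along a half-circle\\[3pt]
Descent & Bound the noisy gradient mapping by Young's inequality, then transfer to the true one & One identity for the true gradient mapping\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorem~5.5 of \citet{MEKT} in mean square, with their unspecified constants equal to $c_0=1$ and $(C_1,C_2,C_3)=(\sqrt2,1,\sqrt5)$ (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}. It relies only on the textbook facts in Appendix~\ref{app:facts}.
\item We give short proofs of the two results that bound the parameters in that theorem: Lipschitz stability of the equilibrium and the subsampled FW rate. No lemma of the original paper is assumed.
\item A third use of \eqref{eq:iso} lowers the coefficient of the equilibrium error from $k$ to $\sqrt{2k}$ when the batch size is at least $k$ (Proposition~\ref{prop:bias}).
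\end{itemize}

Section~\ref{sec:setting} sets up the model, Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:theory} states the guarantees. Proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

The model is that of \citet{MEKT}. Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\R^k$, and $\Pi_H$ is the projection onto a closed convex set $H$.

\subsection{Combinatorial Congestion Games}
A unit mass of users chooses among strategies $S\in\mathcal S$, each a subset of $n$ resources. The possible loads form the polytope $\mathcal C=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\}$, whose diameter we denote by $D$. Resource $i$ costs $c_i(y_i;\theta)$ at load $y_i$.

\begin{assumption}[Resource costs]\label{ass:costs}
Every $c_i(\cdot;\theta)$ is continuous and strictly increasing on $[0,1]$.
\end{assumption}

The potential $f(\theta,y)=\sum_i\int_0^{y_i}c_i(s;\theta)\,ds$ is then strictly convex in $y$. Its minimizer $y^\star(\theta)$ over $\mathcal C$ is the Wardrop equilibrium load.

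\subsection{Bilevel Model}
The leader minimizes $\Phi(\theta)=F(\theta,y^\star(\theta))$ over $\Theta$. Fix a radius $\rho>0$. The algorithm evaluates the model on the \emph{query set} $U:=\Theta+\rho\mathbb B$, so parameters range over $U$ in all assumptions (see Remark~\ref{rmk:conv}).

\begin{assumption}[Local quadratic growth]\label{ass:qg}
For some $\alpha,r>0$, we have $f(\theta,y)-f(\theta,y^\star(\theta))\ge\frac\alpha2\|y-y^\star(\theta)\|^2$ whenever $y\in\mathcal C$ is within distance $r$ of $y^\star(\theta)$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
With respect to the distance $\|\theta-\theta'\|+\|y-y'\|$, the map $\nabla_yf$ is $L_{f,2}$-Lipschitz and $F$ is $L_{F,1}$-Lipschitz.
\end{assumption}

These assumptions give the following bound, which is Lemma~2.6 of \citet{MEKT}. We prove it in Appendix~\ref{app:lip}.

\begin{lem}[Lipschitz stability]\label{lem:lip}
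Under Assumptions~\ref{ass:costs}--\ref{ass:reg}, $y^\star$ is $(L_{f,2}/\alpha)$-Lipschitz on $U$, and $\Phi$ is Lipschitz on $U$ with constant $L_{F,1}(1+L_{f,2}/\alpha)$.
\end{lem}

\section{The Zeroth-Order Algorithm}\label{sec:alg}

\subsection{Inner Loop: Frank--Wolfe Steps}
Given $\theta$, the solver starts from a fixed $y_0\in\mathcal C$. At step $t$ it picks $s_t=\mathbf 1_S$ to minimize $\ip{\nabla_yf(\theta,y_t)}{\mathbf 1_S}$, either over all of $\mathcal S$ or over $m$ i.i.d.\ sampled strategies. It then lets $y_{t+1}$ minimize $f(\theta,\cdot)$ on the segment $[y_t,s_t]$. After $T$ steps it returns $y_T(\theta)$, and we set $\widehat\Phi_T(\theta)=F(\theta,y_T(\theta))$. Each call uses fresh randomness.

\subsection{Outer Loop: Projected Two-Point Steps}
Starting from $\theta_0\in\Theta$, iteration $t$ of \textsc{ZO-Stackelberg} draws independent uniform unit vectors $u_{t,1},\dots,u_{t,B}$ and sets
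\begin{equation}\label{eq:alg}
\widehat g_t=\frac{k}{2\rho B}\sum_{i=1}^B\bigl(\widehat\Phi_T(\theta_t+\rho u_{t,i})-\widehat\Phi_T(\theta_t-\rho u_{t,i})\bigr)u_{t,i},
\qquad \theta_{t+1}=\Pi_\Theta(\theta_t-\eta\widehat g_t).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Inner Loop: Accuracy of the Equilibrium}

\begin{assumption}[Optimizer hit]\label{ass:hit}
At every inner step, given the past, $s_t$ is a minimizer over all of $\mathcal S$ with probability at least $\kappa_m\in(0,1]$.
\end{assumption}

Exact minimization has $\kappa_m=1$. If each sample is a minimizer with probability at least $\underline p$, one can take $\kappa_m=1-(1-\underline p)^m$.

\begin{thm}[Subsampled FW rate]\label{thm:fw}
Let Assumptions~\ref{ass:costs}, \ref{ass:reg} and \ref{ass:hit} hold, and let $D>0$. Put $C_f=L_{f,2}D^2$, take any $\Delta_0\ge f(\theta,y_0)-f(\theta,y^\star(\theta))$, and let $T_0=\lceil\kappa_m^{-1}\log(1+2\Delta_0/C_f)\rceil$. Then for $T\ge T_0$,
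\[
\E f(\theta,y_T)-f(\theta,y^\star(\theta))\le\frac{2C_f}{\kappa_m(T-T_0)+2}.
\]
If Assumption~\ref{ass:qg} also holds, then
\[
\E\|y_T-y^\star(\theta)\|^2\le\frac{A}{T-T_0+1},\qquad A:=\frac{4C_f\max\{1,D/r\}}{\alpha\kappa_m}.
\]
\end{thm}

This recovers Theorem~5.4 of \citet{MEKT}; the proof is in Appendix~\ref{app:fw}. We use it only to count oracle calls.

\subsection{Outer Loop: Convergence to Goldstein Stationarity}

\paragraph{Stationarity measure.}
Write $\partial\Phi$ for the Clarke subdifferential. For $\theta\in\Theta$, the Goldstein subdifferential \citep{Goldstein} and the gradient mapping are
\[
\partial_\rho\Phi(\theta)=\mathrm{conv}\bigcup_{x\in\theta+\rho\mathbb B}\partial\Phi(x),
\qquad G_\Theta(\theta,g;\eta)=\frac{\theta-\Pi_\Theta(\theta-\eta g)}{\eta}.
\]
The first definition presupposes that $\Phi$ is locally Lipschitz near $U$. Any such extension beyond $U$ may be used. Set
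\[
R(\theta):=\min_{g\in\partial_\rho\Phi(\theta)}\|G_\Theta(\theta,g;\eta)\|.
\]
A point with $R(\theta)\le\epsilon$ is an $(\epsilon,\rho,\eta)$-generalized Goldstein stationary point (GGSP) in the sense of \citet{Liu}.

\paragraph{Inexact values.}
The inner solver enters through $\varepsilon_y:=\sup_{\theta\in U}(\E\|y_T(\theta)-y^\star(\theta)\|^2)^{1/2}$. By Assumption~\ref{ass:reg},
\begin{equation}\label{eq:value}
\E\bigl(\widehat\Phi_T(\theta)-\Phi(\theta)\bigr)^2\le L_{F,1}^2\varepsilon_y^2\qquad\text{for all }\theta\in U.
\end{equation}

\begin{thm}[Convergence to a GGSP]\label{thm:main}
Let Assumptions~\ref{ass:costs}--\ref{ass:reg} hold, and let $L_\Phi$ be a Lipschitz constant of $\Phi$ on $U$, such as that of Lemma~\ref{lem:lip}. Run \eqref{eq:alg} with $B\ge1$ and $0<\eta\le\rho/(L_\Phi\sqrt k)$. Draw $\widehat\theta$ uniformly from $\theta_0,\dots,\theta_{K-1}$, and put $\Delta_\Phi:=\Phi(\theta_0)-\inf_\Theta\Phi+2\rho L_\Phi$. Then
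\begin{equation}\label{eq:main}
\E R(\widehat\theta)\le\bigl(\E R(\widehat\theta)^2\bigr)^{1/2}
\le\sqrt{\frac{2\Delta_\Phi}{\eta K}}+\frac k\rho L_{F,1}\varepsilon_y+\sqrt{\frac{5k}{B}}\,L_\Phi .
\end{equation}
Hence $\widehat\theta$ is an $(\epsilon,\rho,\eta)$-GGSP in expectation as soon as
\[
K\ge\frac{18\Delta_\Phi}{\eta\epsilon^2},\qquad
\varepsilon_y\le\frac{\rho\epsilon}{3kL_{F,1}},\qquad
B\ge\frac{45kL_\Phi^2}{\epsilon^2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:main}.

\begin{rmk}[Relation to the original statement]\label{rmk:conv}
\citet{MEKT} write their hypotheses on $\Theta$, and their proof applies the Lipschitz bound and the bound $\varepsilon_y$ at all queried points. Working on $U$ makes this convention explicit. Some such convention is necessary: with no control outside $\Theta$ the statement fails (Appendix~\ref{app:examples}). If the model is given only on $\Theta$, it can be extended by $f(\Pi_\Theta\theta,y)$ and $F(\Pi_\Theta\theta,y)$, which preserves all constants and $\varepsilon_y$.

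The original stepsize condition is $\eta\le c_0\rho/(L_\Phi\sqrt k)$ with $c_0$ unspecified. Our value $c_0=1$ covers every universal value that the original proof permits (Appendix~\ref{app:examples}).
\end{rmk}

Batching also reduces the middle term of \eqref{eq:main}, although the inner errors need not be centered. The proof is in Appendix~\ref{app:bias}.

\begin{prop}[Smaller effect of the inner error]\label{prop:bias}
In the middle term of \eqref{eq:main}, the factor $k$ can be replaced by $\sqrt{k+k(k-1)/B}$.
\end{prop}

\paragraph{Total oracle complexity.}
Let $\epsilon\le L_\Phi$, and suppose that Theorem~\ref{thm:fw} applies with one $\Delta_0$ for all $\theta\in U$. Take $\eta=\rho/(L_\Phi\sqrt k)$ and the least $K$ and $B$ allowed by Theorem~\ref{thm:main}. Then $B\ge k$, so by Proposition~\ref{prop:bias} it suffices that $\varepsilon_y\le\rho\epsilon/(3\sqrt{2k}L_{F,1})$. This holds for $T=T_0+\lceil18AkL_{F,1}^2\rho^{-2}\epsilon^{-2}\rceil$. The number of linear minimizations is therefore
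\[
2KBT=\mathcal O\left(\frac{k^{3/2}L_\Phi^3\Delta_\Phi}{\rho\epsilon^4}\Bigl(1+T_0+\frac{AkL_{F,1}^2}{\rho^2\epsilon^2}\Bigr)\right).
\]
The corresponding count in \citet{MEKT} has $k^2$ in place of $k$ in the last fraction.

\begin{thebibliography}{99}\small
\bibitem[Akhavan et al.(2023)]{ACPT} A.~Akhavan, E.~Chzhen, M.~Pontil and A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.
\bibitem[Bobkov and Volzone(2024)]{BV} S.~G. Bobkov and B.~Volzone. On Gilles Pisier's approach to Gaussian concentration, isoperimetry, and Poincar\'e-type inequalities. \emph{Electron. J. Probab.} 29, no.~45, 2024.
\bibitem[Bonnans and Shapiro(2000)]{BS} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem[Buzaglo and Kornowski(2026)]{BK} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
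\bibitem[Chen et al.(2025)]{CYH} Z.~Chen, P.~Yu and H.~Huang. Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. arXiv:2510.04446, 2025.
\bibitem[Clarke(1990)]{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem[Dvinskikh et al.(2022)]{DTTG} D.~Dvinskikh, V.~Tominin, Y.~Tominin and A.~Gasnikov. Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114, 2022.
\bibitem[Evans and Gariepy(1992)]{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[Flaxman et al.(2005)]{FKM} A.~Flaxman, A.~Kalai and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Goldstein(1977)]{Goldstein} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13, 1977.
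\bibitem[Jaggi(2013)]{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kerdreux et al.(2018)]{KPA} T.~Kerdreux, F.~Pedregosa and A.~d'Aspremont. Frank--Wolfe with subsampling oracle. \emph{ICML}, 2018.
\bibitem[Li and Li(2022)]{LL} Z.~Li and J.~Li. Simple and optimal stochastic gradient methods for nonsmooth nonconvex optimization. arXiv:2208.10025, 2022.
\bibitem[Lin et al.(2022)]{LZJ} T.~Lin, Z.~Zheng and M.~I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. arXiv:2209.05045, 2022.
\bibitem[Liu et al.(2024)]{Liu} Z.~Liu, C.~Chen, L.~Luo and B.~K.~H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. \emph{ICML}, 2024.
\bibitem[Masiha et al.(2026)]{MEKT} S.~Masiha, S.~Elahi, N.~Kiyavash and P.~Thiran. Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277, 2026.
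\bibitem[Nesterov and Spokoiny(2017)]{NS} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem[Pisier(1986)]{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem[Reddi et al.(2016)]{Reddi} S.~J. Reddi, S.~Sra, B.~P\'oczos and A.~Smola. Fast stochastic methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016.
\bibitem[Shamir(2017)]{Shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem[Yousefian et al.(2012)]{YNS} F.~Yousefian, A.~Nedi\'c and U.~V. Shanbhag. On stochastic gradient and subgradient methods with adaptive steplength sequences. \emph{Automatica} 48, 2012.
\bibitem[Zhang et al.(2024)]{ZTC} Q.~Zhang, H.~Tran and A.~Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. arXiv:2406.19579, 2024.
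\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Zeroth-order methods and Goldstein stationarity.}
The spherical formula for $\nabla\Phi_\rho$ appears in \citet{FKM}. \citet{LZJ} proved that $\nabla\Phi_\rho\in\partial_\rho\Phi$ and used descent on $\Phi_\rho$ to reach Goldstein stationarity. \citet{Liu} and \citet[Theorem~2]{CYH} extended this plan to projected and proximal steps. The latter result is the closest analogue of \eqref{eq:main} without the equilibrium error, and it also imports the smoothing estimates. \citet{BK} obtain better query complexity with different algorithms.

\paragraph{Smoothness and variance.}
The two estimates are known, and our aim is only to reach them cheaply. The smoothness constant $L_\Phi\sqrt k/\rho$ is derived from cap volumes in \citet[Lemma~2.2]{ZTC}. Reading smoothness off the formula for the gradient, as we do, follows the treatment of Gaussian smoothing by \citet{NS}. The Maurey--Pisier argument rotates one Gaussian vector into an independent copy, and \citet{BV} extend it to other measures on pairs of vectors, including spherical ones. We rotate an orthonormal pair through the angle $\pi$, so that the endpoints are exactly the two queries. A bias of order $\sqrt k$ times the value error over $\rho$, as in Proposition~\ref{prop:bias}, is familiar for bounded adversarial noise \citep{DTTG}.

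\paragraph{Projected steps, Frank--Wolfe and stability.}
Comparing a noisy proximal step directly with the exact one is an idea used by \citet{Reddi} and \citet{LL}. Identity \eqref{eq:identity} carries out this comparison in one line. Appendix~\ref{app:fw} uses the standard FW induction \citep{Jaggi} in the subsampled form of \citet{KPA}, with the hit probability and burn-in of \citet{MEKT}. Appendix~\ref{app:lip} is a symmetric form of the classical perturbation argument under quadratic growth \citep[Chapter~4]{BS}.

\section{Proofs of Section~\ref{sec:setting}}\label{app:lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $y\in\mathcal C$ and $d=\|y-y^\star(\theta)\|$. Then
\begin{equation}\label{eq:growth}
f(\theta,y)-f(\theta,y^\star(\theta))\ge\tfrac\alpha2\,d\min\{d,r\}.
\end{equation}
For $d\le r$ this is Assumption~\ref{ass:qg}. For $d>r$, convexity shows that the gap at $y$ is at least $d/r$ times the gap at the point of $[y^\star(\theta),y]$ at distance $r$ from $y^\star(\theta)$.

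Now take $y=y^\star(\theta')$. The function $\psi=f(\theta,\cdot)-f(\theta',\cdot)$ has gradient of norm at most $L_{f,2}\|\theta-\theta'\|$ on $\mathcal C$. Adding \eqref{eq:growth} to its version with $\theta$ and $\theta'$ exchanged gives
\[
\alpha d\min\{d,r\}\le\psi(y^\star(\theta'))-\psi(y^\star(\theta))\le L_{f,2}\|\theta-\theta'\|\,d .
\]
So $d\le(L_{f,2}/\alpha)\|\theta-\theta'\|$ whenever $L_{f,2}\|\theta-\theta'\|<\alpha r$. Subdividing the segment $[\theta,\theta']\subseteq U$ removes this restriction. The bound for $\Phi$ follows from Assumption~\ref{ass:reg}.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Auxiliary Facts}\label{app:facts}
We use the following textbook facts; see \citet{EG} for the first and \citet[Chapter~2]{Clarke} for the second.
\begin{enumerate}
\item[(F1)] A Lipschitz function $\varphi$ on $\R^k$ is differentiable almost everywhere. On a ball $Q$ with outer normal $\nu$, it satisfies the divergence theorem $\int_Q\nabla\varphi=\int_{\partial Q}\varphi\,\nu$.
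\item[(F2)] The Clarke subdifferential contains the gradient wherever the gradient exists. It is locally bounded and has closed graph, so $\partial_\rho\Phi(\theta)$ is compact and convex.
\item[(F3)] If $H$ is closed and convex, then $\ip{x-\Pi_Hx}{\Pi_Hx-z}\ge0$ for all $x$ and all $z\in H$.
\item[(F4)] If $\nabla\varphi$ is $M$-Lipschitz on $[x,x+h]$, then $\varphi(x+h)\le\varphi(x)+\ip{\nabla\varphi(x)}{h}+\frac M2\|h\|^2$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:fw}}\label{app:fw}
\begin{proof}
Write $\kappa=\kappa_m$ and $h_t=f(\theta,y_t)-f(\theta,y^\star(\theta))$. By (F4) and the line search,\footnote{The short-step rule also allowed by \citet{MEKT} maximizes the right-hand side over $\gamma\in[0,1]$, so the proof covers it too.}
\[
h_t-h_{t+1}\ge\gamma\ip{\nabla_yf(\theta,y_t)}{y_t-s_t}-\gamma^2C_f/2\qquad\text{for all }\gamma\in[0,1].
\]
Taking $\gamma=0$ shows that the decrease is never negative. With conditional probability at least $\kappa$, the point $s_t$ is an exact minimizer, and then convexity makes the inner product at least $h_t$. So the conditional expected decrease is at least $\kappa\max\{0,\gamma h_t-\gamma^2C_f/2\}$, and
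\begin{equation}\label{eq:fwrec}
\E h_{t+1}\le(1-\kappa\gamma)\E h_t+\kappa\gamma^2C_f/2\qquad\text{for all }\gamma\in[0,1].
\end{equation}
Using $\gamma=1$ for $T_0$ steps gives $\E h_{T_0}\le e^{-\kappa T_0}\Delta_0+C_f/2\le C_f$. Let $\gamma_j=2/(\kappa j+2)$, so that $\gamma_0=1$. If $\E h_{T_0+j}\le C_f\gamma_j$, then \eqref{eq:fwrec} yields
\[
\E h_{T_0+j+1}\le C_f\gamma_j(1-\kappa\gamma_j/2)\le\frac{C_f\gamma_j}{1+\kappa\gamma_j/2}=C_f\gamma_{j+1}.
\]
The first claim follows by induction. Distances in $\mathcal C$ are at most $D$, so \eqref{eq:growth} gives $\|y_T-y^\star(\theta)\|^2\le\frac2\alpha\max\{1,D/r\}h_T$. Since $\kappa j+2\ge\kappa(j+1)$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Write $L=L_\Phi$. The function $\varphi=\Phi\circ\Pi_U$ is $L$-Lipschitz on $\R^k$ and equals $\Phi$ on $U$. Let $v$ be uniform in $\mathbb B$ and $u$ uniform on the unit sphere, and define
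\[
\Phi_\rho(\theta)=\E\varphi(\theta+\rho v),\qquad
\xi(\theta,u)=\frac k{2\rho}\bigl(\varphi(\theta+\rho u)-\varphi(\theta-\rho u)\bigr)u .
\]
Note that $|\Phi_\rho-\Phi|\le\rho L$ on $\Theta$.

\paragraph{Step 1: the mean of the estimator.}
Differentiate under the expectation, using (F1) and dominated convergence. Then apply the divergence theorem on $\theta+\rho\mathbb B$, whose ratio of area to volume is $k/\rho$, and the symmetry $u\mapsto-u$:
\begin{equation}\label{eq:mean}
\nabla\Phi_\rho(\theta)=\E\nabla\varphi(\theta+\rho v)=\frac k\rho\,\E[\varphi(\theta+\rho u)u]=\E\xi(\theta,u).
\end{equation}
For $\theta\in\Theta$, the second expression averages gradients of $\Phi$ over the open ball of radius $\rho$ about $\theta$. Hence $\nabla\Phi_\rho(\theta)\in\partial_\rho\Phi(\theta)$ by (F2). For any unit vector $e$, the third expression and \eqref{eq:iso} give
\[
\ip{\nabla\Phi_\rho(\theta)-\nabla\Phi_\rho(\theta')}{e}
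\le\frac k\rho L\|\theta-\theta'\|\,\E|\ip ue|
\le\frac{L\sqrt k}{\rho}\|\theta-\theta'\|.
\]
By the stepsize condition, $\nabla\Phi_\rho$ is therefore $(1/\eta)$-Lipschitz.

\paragraph{Step 2: a half-circle between the queries.}
We claim that
\begin{equation}\label{eq:second}
\E\|\xi(\theta,u)\|^2\le5kL^2 .
\end{equation}
For $k=1$ we have $\|\xi\|\le L$, so let $k\ge2$. We may assume in this step that $\varphi$ is smooth, since its mollifications are $L$-Lipschitz and converge to it uniformly.

Let $(u,w)$ be the first two columns of a uniformly random orthogonal matrix. The curve $p(s)=u\cos s+w\sin s$, $0\le s\le\pi$, runs from $u$ to $-u$. For each $s$, the pair $(p(s),p'(s))$ has the same law as $(u,w)$, because it arises from multiplying the matrix on the right by a fixed rotation. By Cauchy--Schwarz,
\begin{align*}
\E\bigl(\varphi(\theta+\rho u)-\varphi(\theta-\rho u)\bigr)^2
&=\rho^2\,\E\Bigl(\int_0^\pi\ip{\nabla\varphi(\theta+\rho p(s))}{p'(s)}\,ds\Bigr)^2\\
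&\le\pi^2\rho^2\,\E\ip{\nabla\varphi(\theta+\rho u)}{w}^2
\le\frac{\pi^2\rho^2L^2}{k-1}.
\end{align*}
The last inequality is \eqref{eq:iso} in the space $u^\perp$, in which $w$ is a uniform unit vector given $u$. Multiplying by $k^2/(4\rho^2)$ proves \eqref{eq:second}, as $k/(k-1)\le2$ and $\pi^2/2<5$.

\paragraph{Step 3: the error of the batch.}
Let $e_i$ be half the difference of the errors $\widehat\Phi_T-\Phi$ at the two points $\theta_t\pm\rho u_{t,i}$. Then
\begin{equation}\label{eq:split}
\delta_t:=\widehat g_t-\nabla\Phi_\rho(\theta_t)
=\frac1B\sum_{i=1}^B\bigl(\xi(\theta_t,u_{t,i})-\nabla\Phi_\rho(\theta_t)\bigr)+\frac k{\rho B}\sum_{i=1}^Be_iu_{t,i}.
\end{equation}
Given $\theta_t$, the terms of the first sum are independent. They are centered by \eqref{eq:mean}, and their second moments are at most $5kL^2$ by \eqref{eq:second}. Also $\E[e_i^2\mid\theta_t]\le L_{F,1}^2\varepsilon_y^2$ by \eqref{eq:value}. The triangle inequality in $L^2$ gives
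\begin{equation}\label{eq:error}
\bigl(\E\|\delta_t\|^2\bigr)^{1/2}\le\sigma:=\sqrt{\frac{5k}B}\,L+\frac k\rho L_{F,1}\varepsilon_y .
\end{equation}

\paragraph{Step 4: one identity for the projected step.}
The set $H=(\theta_t-\Theta)/\eta$ is closed and convex, it contains $0$, and $G_\Theta(\theta_t,\cdot\,;\eta)=\Pi_H$. Put $g=\nabla\Phi_\rho(\theta_t)$, $a=\Pi_Hg$ and $b=\Pi_H(g+\delta_t)$. Then $\theta_{t+1}=\theta_t-\eta b$, and $R(\theta_t)\le\|a\|$ by Step~1. Expanding the right-hand side verifies that
\begin{equation}\label{eq:identity}
2\ip gb-\|b\|^2-\|a\|^2+\|\delta_t\|^2
=\|\delta_t+a-b\|^2+2\ip{g+\delta_t-b}{b-a}+2\ip{g-a}{a}.
\end{equation}
Both inner products on the right are nonnegative by (F3), since $a\in H$ and $0\in H$. Combining this with (F4) for $M=1/\eta$, we get
\[
R(\theta_t)^2\le2\ip gb-\|b\|^2+\|\delta_t\|^2
\le\frac2\eta\bigl(\Phi_\rho(\theta_t)-\Phi_\rho(\theta_{t+1})\bigr)+\|\delta_t\|^2 .
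\]
Average over $t<K$, use $\Phi_\rho(\theta_0)-\Phi_\rho(\theta_K)\le\Delta_\Phi$, and take expectations:
\[
\E R(\widehat\theta)^2\le\frac{2\Delta_\Phi}{\eta K}+\sigma^2 .
\]
Taking square roots gives \eqref{eq:main}. Under the stated conditions on $K$, $\varepsilon_y$ and $B$, each of its three terms is at most $\epsilon/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}
\begin{proof}
Condition on $\theta_t$, and put $\beta=L_{F,1}\varepsilon_y$. The vectors $Z_i=e_iu_{t,i}$ in \eqref{eq:split} are i.i.d., with $\E\|Z_i\|^2\le\beta^2$. For a unit vector $z$, Cauchy--Schwarz and \eqref{eq:iso} give $\ip{\E Z_i}{z}=\E[e_i\ip{u_{t,i}}{z}]\le\beta/\sqrt k$. Thus
\[
\E\Bigl\|\frac kB\sum_{i=1}^BZ_i\Bigr\|^2
=\frac{k^2}B\E\|Z_1\|^2+k^2\Bigl(1-\frac1B\Bigr)\|\E Z_1\|^2
\le\Bigl(k+\frac{k(k-1)}B\Bigr)\beta^2 .
\]
Use this bound for the second term of \eqref{eq:error}. Step~4 is unchanged.
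\end{proof}

\subsection{Examples for Remark~\ref{rmk:conv}}\label{app:examples}
Both examples have a single strategy. Then $\varepsilon_y=0$, and $\Phi$ can be prescribed freely through $F$.

\paragraph{Control outside $\Theta$ is needed.}
Let $\Theta=[0,1]\times\{0\}$, $\Phi(x)=x_1+Mx_2$ and $\eta\le1$. On $\Theta$ this function is $1$-Lipschitz for every $M$. The first coordinate of $\widehat g_t$ is a bounded term plus $M$ times a symmetric random variable that is almost surely nonzero. So as $M\to\infty$, each $\theta_t$ with $t\ge1$ equals $(1,0)$ with probability tending to $1/2$. At that point $R=1$. A bound of the form \eqref{eq:main} with constants measured only on $\Theta$ would not depend on $M$, and would tend to $0$ as $K,B\to\infty$. No such bound can hold.

\paragraph{The range of stepsizes.}
Let $\Theta=\R$ and $\Phi(\theta)=|\theta|$, so that $k=L_\Phi=1$ and $\Phi_\rho'(\theta)=\theta/\rho$ on $[-\rho,\rho]$. The original proof requires $\nabla\Phi_\rho$ to be $(1/\eta)$-Lipschitz, which here forces $c_0\le1$. No proof can allow $c_0>2$: if $\eta>2\rho$ and $\theta_0=\eta/2$, the iterates alternate between $\pm\eta/2$, where $R=1$.

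\end{document}
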